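# Optimal Horizon-Free Reward-Free Simulation of Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration collects data from which one can later plan for any reward. We ask whether the data can also replace the environment. An arbitrary agent, unknown during exploration, should be able to play $m$ new episodes against the data and receive transitions with the true law.

We determine the cost of this task in time-homogeneous linear mixture MDPs of dimension $d$. The simulator may abort each episode with probability $\varepsilon$ by a published rule, and must otherwise be exact up to total variation $\delta$. Then
$$\tilde\Theta\Big(dm+\frac{d^2}{\varepsilon+\delta/m}\Big)$$
exploration episodes are necessary and sufficient, with only polylogarithmic dependence on the horizon. At constant $\delta$, a synthetic episode therefore costs $d^2$ real episodes if aborting is forbidden, and $d$ if about $d$ episodes may be aborted. One trajectory of any policy can be sampled to accuracy $\delta$ after $\tilde O(d^2/\delta)$ episodes, whereas every method that outputs a model in the class needs $\Omega(d^2/\delta^2)$.

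## 1 Introduction

Reward-free exploration (Jin et al., 2020) separates collecting data from using it. For linear mixture MDPs with total reward at most one, Zhang et al. (2023) showed that $\tilde\Theta(d^2/\varepsilon^2)$ episodes are necessary and sufficient for $\varepsilon$-optimal planning under every reward. Their bound is horizon-free, meaning polylogarithmic in the horizon $H$.

Their algorithm ends with an estimated parameter, and planning is one use of it. One may also want to roll out a policy, test a learning algorithm, or run an experiment designed after the environment has become unavailable. These uses need samples from the environment, and samples from an estimated model carry its estimation error.

In a tabular MDP one can avoid this error by replaying stored transitions. With function approximation, however, the later agent may meet only state-action pairs that were never visited. Its transitions have to be synthesized from others, and each episode needs $H$ of them with the correct joint law. This suggests the following question.

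> *How many reward-free episodes does it take to manufacture one episode for an unknown agent, and is this exchange rate horizon-free?*

We determine the rate up to logarithmic factors.

- We give an algorithm, HF-Sim, that explores for $\tilde O(dm+d^2/\varepsilon)$ episodes and then serves any agent for $m$ episodes. It aborts each episode with probability at most $\varepsilon$. The remaining total variation error $\delta$ enters the cost only through logarithms.
- We prove that both terms are necessary. Without aborts, the optimal cost is $\tilde\Theta(d^2m/\delta)$.
- We show that outputting a model is quadratically worse. Every estimator with values in the model class has worst-case value bias $\Omega(d/\sqrt K)$ after $K$ episodes, while our simulator has bias $\tilde O(d^2/K)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Total variation distance is $\mathrm{TV}$. The letters $C,c$ denote positive absolute constants whose values may change. The symbols $\tilde O,\tilde\Theta$ hide polylogarithmic factors in the problem parameters.

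## 2 Related Work

**Reward-free RL.** Linear mixture MDPs (Ayoub et al., 2020) were studied without rewards by Zhang et al. (2021), Chen et al. (2022) and Zhang et al. (2023). For tabular MDPs, Li et al. (2023) and Ridel and Cohen (2026) treat the reward-agnostic variant, where rewards are chosen independently of the data. Our agent is independent of the data in a similar sense. These works guarantee values and policies, whereas we guarantee the law of an entire later interaction. Table 1 compares the rates.

| Output | Guarantee | Episodes |
|---|---|---|
| Model (Zhang et al., 2023) | $\varepsilon$-optimal planning | $\tilde\Theta(d^2/\varepsilon^2)$ |
| Any model in the class (Prop. 5.6) | one episode, error $\delta$ | $\Omega(d^2/\delta^2)$ |
| **Simulator** (Cor. 5.2, Thm. 5.5) | one episode, error $\delta$ | $\tilde\Theta(d^2/\delta)$ |
| **Simulator** (Cor. 5.2, Thm. 5.5) | $m$ episodes, error $\delta$ | $\tilde\Theta(d^2m/\delta)$ |
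| **Simulator** (Thms. 5.1, 5.5) | the same, abort rate $\varepsilon\ge\delta/m$ | $\tilde\Theta(dm+d^2/\varepsilon)$ |

*Table 1. Horizon-free results for linear mixture MDPs.*

**Horizon-free RL.** Wang et al. (2020) obtained polylogarithmic horizon dependence in tabular MDPs, in part by assembling trajectories from stored transitions. See Zhou et al. (2026) for recent tabular bounds. Zhou and Gu (2022) obtained horizon-free regret in linear mixture MDPs using regression weights that combine variance and uncertainty. Our weights follow that idea. Lemma 6.1 is a relative of the subadditivity of Hellinger distance (Jayram, 2009).

**Simulation from data.** The closest work in purpose is replay evaluation of learning algorithms, for contextual bandits (Li et al., 2011) and MDPs (Mandel et al., 2016). Those methods return recorded transitions and take the data as given. Axelrod et al. (2020) showed that producing samples can be easier than learning their distribution. Our formulation is a comparison of experiments in the sense of Le Cam (1964), with an option to abstain as in Li et al. (2008). For Gaussian linear bandits, an exchange rate of $d$ follows from the design theorem of Kiefer and Wolfowitz (1960).

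We borrow three devices:

- estimating a power series without bias from independent copies, as is done for Bernoulli factories (Keane and O'Brien, 1994; Łatuszyński et al., 2011);
- rejection sampling with coins of unknown bias (Dughmi et al., 2017);
- inverting a matrix by a Neumann series with fresh samples (Agarwal et al., 2017).

## 3 Preliminaries

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. An episode starts at a fixed state $s_1$ and has $H$ transitions. Policies may be randomized and history-dependent.

**Definition 3.1 (Linear mixture MDP).** Known features $\phi(s'|s,a)\in\mathbb R^d$ satisfy $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le1$ for every $V:\mathcal S\to[0,1]$. Put $\mathbb P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le B$ for which $\mathbb P_\theta$ is a transition kernel. The true parameter $\theta^*\in\Theta$ is unknown.

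Taking $V$ to indicate the sign of a coordinate of $\phi$ gives $\sum_{s'}\|\phi(s'|s,a)\|\le2d$. Hence $\Theta$ is compact and convex. Also $B\ge1$.

**Definition 3.2 (Censor).** A censor is a function $\psi:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$. The censored kernel is $\mathbb P^\psi_\theta(s'|s,a)=\psi(s,a,s')\mathbb P_\theta(s'|s,a)$. The remaining probability goes to a symbol $\perp$, which aborts the episode.

**Reward-free simulation.** The algorithm explores for at most $K$ episodes and publishes a censor $\psi$. It then loses access to the MDP and acts as a simulator, answering each action with a state or $\perp$.

An *agent* is any randomized adaptive procedure that plays $m$ episodes. It may depend on $\theta^*$, on $\psi$ and on any rewards, but it has no other access to the exploration data. The simulator sees only the agent's actions.

**Definition 3.3 ($(m,\varepsilon,\delta)$-simulation).** An algorithm $(m,\varepsilon,\delta)$-simulates if the following hold for every $\theta^*\in\Theta$.

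1. With probability at least $1-\delta$, every policy reaches $\perp$ under $\mathbb P^\psi_{\theta^*}$ with probability at most $\varepsilon$.
2. For every agent, the law of $(\psi,\text{transcript})$ changes by at most $\delta$ in total variation when the simulator is replaced by fresh transitions from $\mathbb P^\psi_{\theta^*}$.

As in replay, these laws include the randomness of exploration. For an agent that ignores $\psi$, a union bound over aborts gives, for $m'\le m$,
$$\mathrm{TV}(\text{first $m'$ simulated episodes},\ \text{first $m'$ real episodes})\le m'\varepsilon+2\delta. \tag{1}$$

## 4 Algorithms

HF-Sim first locates $\theta^*$ coarsely. It then stores independent, almost unbiased estimates of the remaining error. During simulation it turns these estimates into coin tosses, and the tosses into transitions.

**Frames and uncertainty.** A *frame* is a pair $(\theta_0,\Sigma)$ with $\theta_0\in\Theta$ and $\Sigma\succ0$. It is *valid* if $\|\theta^*-\theta_0\|_\Sigma\le1$. For each transition $(s,a,s')$ define
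$$w=\|\phi\|_{\Sigma^{-1}},\qquad q=\mathbb P_{\theta_0}+w,\qquad g=\phi/q,$$
omitting transitions with $\phi=0$. For each pair $(s,a)$ define
$$F=\sum_{s'}\frac{\phi\phi^\top}{q},\qquad u=\operatorname{tr}(\Sigma^{-1}F)=\sum_{s'}\frac{w^2}{q}>0.$$
In a valid frame, $|\mathbb P_{\theta^*}-\mathbb P_{\theta_0}|\le w$, so $\mathbb P_{\theta^*}\le q$. Therefore, for $s'\sim\mathbb P_{\theta^*}(\cdot|s,a)$,
$$\|g\|_{\Sigma^{-1}}\le1,\qquad \mathbb Eg=F\theta^*,\qquad \mathbb Egg^\top\preceq F. \tag{2}$$

Along an episode, let $U_h=\min\{1,u_1+\dots+u_h\}$ and $\omega_h=(U_h-U_{h-1})/u_h\in[0,1]$. The weight $\omega_h$ is known before $s_{h+1}$ is drawn. Put
$$U=U_H,\qquad J=\sum_h\omega_hF_h,\qquad b=\sum_h\omega_hg_h.$$
Then $\operatorname{tr}(\Sigma^{-1}J)=U\le1$, and so $J\preceq\Sigma$.

Round $j$ below selects a frame, a policy $\pi_j$ and a number $\kappa_j$. The subroutine $\mathrm{Probe}_j(n)$ runs $\pi_j$ for $n$ new episodes. It returns $(n\kappa_j)^{-1}(\sum J,\sum b)$, always computed in the frame of round $j$.

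> **Algorithm 1: HF-Sim, exploration phase**
>
> *Stage I: localization.* Set $\Sigma_1=\lambda I$. For $j=1,\dots,T$:
> 1. Let $\theta_j$ be the projection of $\Sigma_j^{-1}\sum_{i<j}\hat b_i$ onto $\Theta$ in the norm $\|\cdot\|_{\Sigma_j}$.
> 2. In the frame $(\theta_j,\Sigma_j)$, let $\pi_j$ maximize $\mathbb E^\pi_{\theta_j}[1-e^{-\sum_hu_h}]$. Put $\kappa_j=\mathbb E^{\pi_j}_{\theta_j}U$.
> 3. If $\kappa_j\le\kappa$ or $j=T$, set $(\theta_0,\Sigma)=(\theta_j,\Sigma_j)$ and end Stage I.
> 4. Set $(\hat G_j,\hat b_j)=\mathrm{Probe}_j(n_1)$ and $\Sigma_{j+1}=\Sigma_j+\hat G_j$.
>
> *Stage II: debiasing.* Store $N$ *packs*, each containing $\ell$ independent copies of the following vector $Z$.
>
> 5. Start from $\vartheta=\theta_0$ and repeat $\ell$ times: call $\mathrm{Probe}_j(n_2)$ for every $j$ probed in Stage I, sum the outputs to get $(\tilde G,\tilde b)$, and update
> $$\vartheta\leftarrow\vartheta+\Sigma^{-1}\big(\tilde b-(\lambda I+\tilde G)\vartheta\big).$$
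> 6. Return $Z=\Sigma^{1/2}(\vartheta-\theta_0)$.

The rest of this section uses the final frame. Write $\Delta=\Sigma^{1/2}(\theta^*-\theta_0)$.

**Coins from a pack.** An *ideal coin* for $x\in\mathbb R^d$ is a fresh sign with mean $\langle x,\Delta\rangle$. Spending one estimate per coin would cost a power of $H$. Reusing one estimate would give the wrong joint law. We instead expand the joint likelihood $\prod_t(1+\xi_t\langle x_t,\Delta\rangle)$ and replace the $k$-th occurrence of $\Delta$ in each monomial by $Z_k$. The result is a martingale, so it can be sampled one coin at a time.

> **Algorithm 2: coins from a pack $(Z_1,\dots,Z_\ell)$**
>
> Set $M^{(0)}_t\equiv1$ and $M_0^{(k)}=0$ for $k\ge1$. Write $M_t=\sum_{k=0}^\ell M_t^{(k)}$. On request $x_t$:
> 1. Put $D_t=\sum_{k=1}^\ell\langle x_t,Z_k\rangle M^{(k-1)}_{t-1}$.
> 2. If $|D_i|\le\frac23M_{i-1}$ for all $i\le t$, return a sign $\xi_t$ with mean $D_t/M_{t-1}$. Otherwise return a fair sign.
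> 3. Update $M_t^{(k)}=M^{(k)}_{t-1}+\xi_t\langle x_t,Z_k\rangle M^{(k-1)}_{t-1}$ for $1\le k\le\ell$.

Every request will have norm at most $\rho$. We retire a pack, and open the next, as soon as its requests satisfy $\sum_t\|x_t\|^2>\rho^2$. Each pack therefore receives total squared norm at most $2\rho^2$.

**The censor.** Call a transition *known* if $w<\rho\,\mathbb P_{\theta_0}$. Publish
$$\psi(s,a,s')=(1-\alpha)\mathbf 1\{(s,a,s')\text{ is known}\},\qquad \alpha=\min\{1,2u(s,a)/\rho^2\}.$$
The added abort probability $\alpha$ ensures that the probability of $\perp$ is itself known to small relative error.

**Simulation phase.** At $(s,a)$ define
$$x(s')=\frac{\Sigma^{-1/2}\phi(s'|s,a)}{\mathbb P_{\theta_0}(s'|s,a)}\ \text{ for known }s',\qquad x(\perp)=\frac{(1-\alpha)\Sigma^{-1/2}\sum_{s'\text{ unknown}}\phi(s'|s,a)}{\mathbb P^\psi_{\theta_0}(\perp|s,a)}.$$
For each of these outcomes $y$,
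$$\mathbb P^\psi_{\theta^*}(y|s,a)=\mathbb P^\psi_{\theta_0}(y|s,a)\,(1+\langle x(y),\Delta\rangle). \tag{3}$$
The simulator proposes $y\sim\mathbb P^\psi_{\theta_0}(\cdot|s,a)$ and requests a coin for $x(y)$. It answers $y$ if the coin is $+1$, and otherwise proposes again. If no pack remains, it answers $\perp$.

**Computational complexity.** The objective in Line 2 of Algorithm 1 is multiplicative, so backward induction yields a deterministic Markov maximizer. For finite $\mathcal S$, HF-Sim needs at most $T$ convex projections and, in expectation, polynomially many arithmetic operations.

## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1.** Let $m\ge1$ and $\varepsilon,\delta\in(0,1)$. For a large absolute constant $C_0$, put $\ell=\lceil C_0\log(2dHBm/(\varepsilon\delta))\rceil$ and
$$\lambda=e^{-2\ell}B^{-2},\quad \kappa=\varepsilon\ell^{-4},\quad \rho=\ell^{-3/2},\quad T=d\ell^2,$$
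$$n_1=\lceil d\ell^4/\kappa\rceil,\quad n_2=\lceil\ell^2/\kappa\rceil,\quad N=\lceil20m\varepsilon+30\ell\rceil.$$
Then HF-Sim $(m,\varepsilon,\delta)$-simulates, using $O(\ell^{11}(dm+d^2/\varepsilon))$ exploration episodes.

**Corollary 5.2.** For every $\varepsilon\in[0,1)$, $(m,\varepsilon,\delta)$-simulation is possible with $\tilde O\big(dm+d^2/(\varepsilon+\delta/m)\big)$ episodes.

*Proof.* If $\varepsilon\ge\delta/m$, apply Theorem 5.1. Otherwise run HF-Sim with parameters $(m,\delta/(3m),\delta/3)$, publish $\psi\equiv1$, and continue arbitrarily after an abort. By (1), the error is at most $\delta$. ∎

**Remark 5.3.** For $m>d$, choosing $\varepsilon=d/m$ gives $\tilde O(dm)$ episodes and about $d$ aborts in total. Choosing $m=1$ and $\varepsilon=0$ shows that a simulated return has bias $\tilde O(d^2/K)$. This holds for every policy and every $[0,1]$-valued function of the trajectory.

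**Corollary 5.4.** After $\tilde O(d/\varepsilon^2+d^2/\varepsilon)$ episodes, any $n$ policy-reward pairs chosen independently of the data, with total rewards in $[0,1]$, can all be evaluated within $\varepsilon$ with probability $1-\delta$. The dependence on $n$ is polylogarithmic.

*Proof.* Use parameters $(m,\varepsilon/2,\delta/(4n))$ with $m=\lceil2\varepsilon^{-2}\log(4n/\delta)\rceil$. Run a copy of the same simulator on each policy and average the returns, scoring aborted episodes as zero. By Definition 3.3 and Hoeffding's inequality, each estimate fails with probability at most $\delta/n$. ∎

### 5.2 Lower Bounds

The hard instance contains a rarely reached lock with a secret bit behind it. An agent holding the key sees the bit. The simulator can reproduce it only if the explorer opened the lock.

**Theorem 5.5.** There are absolute constants $c,C$ with the following property. Let $d\ge4$, $B\ge4$, $H\ge d+1$, $0\le\varepsilon\le10^{-3}$ and $0<\delta\le10^{-3}$. If $d<C\log(1/\delta)$, assume also that $H\ge\delta^{-4}+4$. Then, for some feature map, every algorithm that $(m,\varepsilon,\delta)$-simulates needs
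$$K\ge c\Big(dm+\frac{d^2}{(\varepsilon+\delta/m)\log^2(1/\delta)}\Big).$$

This matches Corollary 5.2 up to logarithmic factors. The next result shows that no choice of a model in $\Theta$ attains the same rate.

**Proposition 5.6.** Let $d,H\ge2$, $B\ge4$ and $K\ge d^2$. There is a feature map such that, for every $K$-episode algorithm with output $\hat\theta\in\Theta$, some $\theta^*$, some fixed policy $\pi$ and some reward $r$ with total in $[0,1]$ satisfy
$$\big|\mathbb E\,V(\hat\theta,\pi,r)-V(\theta^*,\pi,r)\big|\ge\frac{d-1}{16\sqrt K},$$
where $V$ is the expected total reward.

## 6 Proof Sketch of Theorem 5.1

We state five lemmas and deduce the theorem. Their full proofs are in Appendix A. The first lets us measure uncertainty in the estimated model.

**Lemma 6.1.** In a valid frame, $\mathbb E^\pi_{\theta^*}U$ and $\mathbb E^\pi_{\theta_0}U$ are within a factor $14$ of each other, for every policy $\pi$.

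Let $G_j$ be the true mean of the matrix returned by $\mathrm{Probe}_j$, and put $G=\lambda I+\sum_jG_j$.

**Lemma 6.2.** With probability at least $1-4Te^{-\ell}$, every frame of Stage I is valid, and the final frame satisfies
$$\sup_\pi\mathbb E^\pi_{\theta^*}U\le28\kappa,\qquad \tfrac79\Sigma\preceq G\preceq\tfrac97\Sigma.$$

The remaining lemmas are conditional on an outcome of Stage I with these properties.

**Lemma 6.3.** We have $\|\mathbb EZ-\Delta\|\le3e^{-\ell}$, and $\|\langle x,Z\rangle\|_{L_\ell}\le4\|x\|$ for every fixed $x$.

Only fixed directions are controlled here, and $\|Z\|$ itself may be large. This is why an estimate costs $\tilde O(d/\varepsilon)$ episodes instead of $\tilde O(d^2/\varepsilon)$. The next lemma shows that such control suffices even for adaptive requests.

**Lemma 6.4.** Suppose a procedure with randomness independent of a pack makes adaptive requests that always satisfy $\sum_t\|x_t\|^2\le2\rho^2$. Replacing Algorithm 2 by ideal coins changes the joint law of its randomness and its answers by at most $2e^{-\ell}$ in total variation. The number of requests is unrestricted.

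**Lemma 6.5.** The following hold.

1. Every request has norm at most $\rho$.
2. Every policy reaches $\perp$ under $\mathbb P^\psi_{\theta^*}$ with probability at most $\varepsilon$.
3. With unlimited ideal coins, the requests made in $m$ episodes satisfy $\sum\|x\|^2\le N\rho^2$ with probability at least $1-2e^{-\ell}$.

*Proof of Theorem 5.1.* Lemmas 6.2 and 6.5 give the first requirement of Definition 3.3.

For the second, condition on Stage I, which fixes $\psi$. Replace the packs by ideal coins one at a time. In each replacement, the agent, the proposals and the other packs together form the procedure of Lemma 6.4. The total change is at most $2Ne^{-\ell}$. Removing the limit on the number of packs changes the law by at most $2e^{-\ell}$, by Lemma 6.5.

With ideal coins, (3) shows that each proposal results in the answer $y$ with probability $\frac12\mathbb P^\psi_{\theta^*}(y|s,a)$. The answers therefore have exactly the law $\mathbb P^\psi_{\theta^*}$. The total error is at most $(4T+2N+2)e^{-\ell}\le\delta$.

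Finally, the number of episodes is at most $Tn_1+N\ell^2Tn_2=O(\ell^{11}(dm+d^2/\varepsilon))$. ∎

## 7 Conclusion

Reward-free data can stand in for a linear mixture MDP at a horizon-free exchange rate. The rate is $d$ when about $d$ episodes may be aborted, and $d^2$ when none may. We have not optimized the logarithmic factors. Our lower bound also leaves open whether the second term can be reduced at short horizons.

## A Omitted Proofs in Section 6

The constants $C$ below do not depend on $C_0$. We may therefore assume that $\ell$ exceeds any required absolute constant.

### A.1 Proof of Lemma 6.1

For one transition, put $t=|\mathbb P_{\theta^*}-\mathbb P_{\theta_0}|\le w$. Since $\mathbb P_{\theta^*}+\mathbb P_{\theta_0}\ge(\mathbb P_{\theta_0}+t)/2$,
$$\big(\sqrt{\mathbb P_{\theta^*}}-\sqrt{\mathbb P_{\theta_0}}\big)^2\le\frac{2t^2}{\mathbb P_{\theta_0}+t}\le\frac{2w^2}{q}.$$
Summing over $s'$ gives $1-\sum_{s'}\sqrt{\mathbb P_{\theta^*}\mathbb P_{\theta_0}}\le u$.

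Consider the tree of histories $(s_1,a_1,\dots,s_h,a_h)$. Call a history internal if $u_1+\dots+u_h\le1$, and extend only internal histories. Complete trajectories are leaves. Then $U$ is a function of the leaf, and the values of $u$ at the internal nodes of a path sum to at most $U$.

Let $P,Q$ be the probabilities of nodes under $\theta^*,\theta_0$. Put $x^2=\mathbb E_PU$ and $y^2=\mathbb E_QU$. Action probabilities are the same under both laws. Telescoping down the tree and applying Cauchy–Schwarz gives
$$1-\sum_{\text{leaves}}\sqrt{PQ}\le\sum_{\text{internal}}\sqrt{PQ}\,u\le xy.$$
By the triangle inequality in $\ell_2$,
$$(x-y)^2\le\sum_{\text{leaves}}(\sqrt P-\sqrt Q)^2U\le2xy.$$
Thus $x/y$ and $y/x$ are at most $2+\sqrt3<\sqrt{14}$. ∎

### A.2 Proof of Lemma 6.2

Put $\beta=d\ell^4=T\ell^2$, so that $n_1\kappa_j\ge\beta$ in every probed round. Define
$$\zeta_j=\hat b_j-\hat G_j\theta^*,\qquad S_j=\sum_{i\le j}\zeta_i,\qquad y_j=\|S_j\|^2_{\Sigma_{j+1}^{-1}}.$$
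Before projection, the estimation error in round $j$ is $\Sigma_j^{-1}(S_{j-1}-\lambda\theta^*)$. Projection does not increase its norm, so
$$\|\theta_j-\theta^*\|_{\Sigma_j}\le\sqrt{y_{j-1}}+e^{-\ell}.$$
Frame $j$ is therefore valid whenever $y_{j-1}\le1/4$.

*One round.* Condition on the past of a probed round with a valid frame. The following hold together, except with probability $3e^{-\ell}$:

- (a) $\operatorname{tr}(\Sigma_j^{-1}\hat G_j)\in[1/28,28]$;
- (b) $\pm(\hat G_j-G_j)\preceq\frac18(G_j+\Sigma_j/T)$;
- (c) $\|\zeta_j\|^2_{\Sigma_j^{-1}}\le C\ell/\beta$.

For (a), the trace is $\sum U/(n_1\kappa_j)$. Its mean lies in $[1/14,14]$ by Lemma 6.1. By the Chernoff bound, it is within a factor two of its mean except with probability $2e^{-\beta/112}$.

For (b), conjugate by $(G_j+\Sigma_j/T)^{-1/2}$. Since $J\preceq\Sigma_j$, each summand then has norm at most $T/\beta=\ell^{-2}$. Their means sum to at most $I$. Apply Lemma C.2 with $p=\ell$, followed by Markov's inequality.

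For (c), $\zeta_j$ is the sum of the martingale differences $\omega(g-F\theta^*)/(n_1\kappa_j)$. By (2), each has $\Sigma_j^{-1}$-norm at most $2/\beta$, and their conditional covariances sum to at most $\hat G_j/\beta$. On (a), the tail bound of Lemma C.1 applies with $v=28/\beta$.

*All rounds.* Since $\Sigma_{j+1}\succeq\Sigma_j$,
$$y_j\le y_{j-1}+2S_{j-1}^\top\Sigma_j^{-1}\zeta_j+\|\zeta_j\|^2_{\Sigma_j^{-1}}.$$
Call round $j$ regular if all earlier rounds $i$ satisfied (a)–(c) and $y_i\le1/4$.

The middle terms, summed over regular rounds one transition at a time, form a martingale with increments at most $2/\beta$. If (a) holds in all regular rounds, its predictable variance is at most $28T/\beta$. By Lemma C.1 it then stays below $C/\sqrt\ell$, except with probability $e^{-\ell}$.

Outside an event of probability $4Te^{-\ell}$, every regular round thus satisfies (a)–(c) and
$$y_j\le C/\sqrt\ell+CT\ell/\beta\le1/4.$$
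By induction, all rounds are regular and all frames are valid. Summing (b) gives $\pm(\Sigma-G)\preceq\frac18(G+\Sigma)$, which is the claimed comparison of $G$ and $\Sigma$.

*Termination.* By (a), each probe multiplies $\det\Sigma_j$ by at least $29/28$. On the other hand, $q\ge w\ge\|\phi\|/\sqrt{\|\Sigma_j\|}$, so $\|F\|\le2d\sqrt{\|\Sigma_j\|}$. Hence
$$\sqrt{\|\Sigma_{j+1}\|}\le\sqrt{\|\Sigma_j\|}+dH/\kappa.$$
Reaching round $T$ would imply
$$(T-1)\log\tfrac{29}{28}\le2d\log\Big(1+\frac{TdH}{\kappa\sqrt\lambda}\Big)\le Cd\ell,$$
contradicting $T=d\ell^2$. So Stage I ends with $\kappa_j\le\kappa$.

Finally, $U/2\le1-e^{-\sum_hu_h}\le U$. The choice of $\pi_j$ gives $\sup_\pi\mathbb E^\pi_{\theta_0}U\le2\kappa$, and Lemma 6.1 completes the proof. ∎

### A.3 Proof of Lemma 6.3

Let $e_i=\Sigma^{1/2}(\vartheta-\theta^*)$ after $i$ updates. Then $e_0=-\Delta$, $Z=\Delta+e_\ell$, and
$$e_i=A_ie_{i-1}+\zeta_i-\lambda\Sigma^{-1/2}\theta^*,$$
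where, using the probes of update $i$,
$$A_i=I-\Sigma^{-1/2}(\lambda I+\tilde G)\Sigma^{-1/2},\qquad \zeta_i=\Sigma^{-1/2}(\tilde b-\tilde G\theta^*).$$
The pair $(A_i,\zeta_i)$ is independent of $e_{i-1}$.

We have $\mathbb E\zeta_i=0$ and $\|\lambda\Sigma^{-1/2}\theta^*\|\le e^{-\ell}$. Lemma 6.2 gives $\|\mathbb EA_i\|\le2/7$. Therefore
$$\|\mathbb Ee_\ell\|\le(2/7)^\ell+\tfrac75e^{-\ell}\le3e^{-\ell}.$$

For the moments, note that $J\preceq\Sigma_j\preceq\Sigma$ and $n_2\kappa_j\ge\ell^2$. Each episode thus contributes norm at most $\ell^{-2}$ to $A_i$. Lemma C.2 gives $\|A_i\|_{L_\ell}\le2/7+C/\sqrt\ell\le1/2$.

For a unit vector $x$, (2) shows that $\langle x,\zeta_i\rangle$ is a martingale sum with increments at most $2\ell^{-2}$ and predictable variance at most $\ell^{-2}(1+\|A_i\|)$. Lemma C.1 gives $\|\langle x,\zeta_i\rangle\|_{L_\ell}\le C/\sqrt\ell\le1$.

Put $\nu_i=\sup_{\|x\|=1}\|\langle x,e_i\rangle\|_{L_\ell}$. Conditioning on $A_i$ yields $\|\langle A_ix,e_{i-1}\rangle\|_{L_\ell}\le\nu_{i-1}/2$. So $\nu_i\le\nu_{i-1}/2+3/2$. As $\nu_0=\|\Delta\|\le1$, we get $\nu_\ell\le3$, and the claim follows. ∎

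### A.4 Proof of Lemma 6.4

It suffices to prove the bound for the first $n$ requests, uniformly in $n$, padding with zero requests. Let $Q$ be the reference law under which all answers are fair signs, independent of the pack. Under $Q$, the requests are also independent of the pack.

Each $M^{(k)}$ is a $Q$-martingale, with the pack and the procedure's randomness revealed at time zero. Its largest increment and the square root of its predictable variance are both at most
$$\max_t|M_t^{(k-1)}|\cdot\Big(\sum_t\langle x_t,Z_k\rangle^2\Big)^{1/2}.$$
The vector $Z_k$ is independent of the requests and of $M^{(k-1)}$. Conditionally on these, Minkowski's inequality and Lemma 6.3 bound the $L_\ell$ norm of the second factor by $4\sqrt2\rho$. Since $C\ell\rho\le1/100$, Lemma C.1 and induction give
$$\big\|\max_t|M_t^{(k)}|\big\|_{L_\ell}\le100^{-k}. \tag{4}$$

Let $\mathcal G=\{\max_t|M_t-1|\le1/4\}$. By (4) and Markov's inequality, $Q(\mathcal G^c)\le(4/99)^\ell\le e^{-3\ell}$. On $\mathcal G$,
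$$|D_t|=|M_t-M_{t-1}|\le\tfrac12\le\tfrac23M_{t-1}.$$
So on $\mathcal G$ the law generated by Algorithm 2 has density $\prod_tM_t/M_{t-1}=M_n$ with respect to $Q$. After integrating out the pack, its density $f$ satisfies $f\ge\mathbb E_Z[M_n\mathbf 1_{\mathcal G}]$.

Put $\Delta'=\mathbb EZ$. Fresh coins with means $\langle x_t,\Delta'\rangle$ have density
$$R=\prod_{t\le n}(1+\xi_t\langle x_t,\Delta'\rangle)=\sum_{k\ge0}R^{(k)},\qquad R^{(k)}=\sum_{t_1<\dots<t_k}\prod_{i=1}^k\xi_{t_i}\langle x_{t_i},\Delta'\rangle.$$
The variable $M_n^{(k)}$ is the same sum with $Z_i$ in the $i$-th factor. Independence gives $\mathbb E_ZM_n^{(k)}=R^{(k)}$ for $k\le\ell$. The proof of (4) also applies with every $Z_k$ replaced by $\Delta'$, so $\mathbb E_Q|R^{(k)}|\le100^{-k}$ for all $k$. The distance between the two laws is therefore
$$\mathbb E_Q(R-f)_+\le\sum_{k>\ell}100^{-k}+\|M_n\|_{L_2}\,Q(\mathcal G^c)^{1/2}\le e^{-\ell}.$$

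It remains to replace $\Delta'$ by $\Delta$. The Kullback–Leibler divergence for one coin is at most $2\|x_t\|^2\|\Delta'-\Delta\|^2$, and so the total is at most $36\rho^2e^{-2\ell}$. By Pinsker's inequality, this adds at most $e^{-\ell}$. ∎

### A.5 Proof of Lemma 6.5

An unknown transition has $q\le2w/\rho$, and hence $w\le(2/\rho)w^2/q$. Thus
$$\sum_{\text{unknown}}w\le\frac{2u}{\rho},\qquad \sum_{\text{unknown}}q\le\frac{4u}{\rho^2}. \tag{5}$$

*Part 1.* For known $s'$, we have $\|x(s')\|=w/\mathbb P_{\theta_0}<\rho$. If $\alpha=1$, then $x(\perp)=0$. Otherwise $\mathbb P^\psi_{\theta_0}(\perp)\ge2u/\rho^2$, and (5) gives $\|x(\perp)\|\le\rho$.

*Part 2.* By (5), $\mathbb P^\psi_{\theta^*}(\perp|s,a)\le6u/\rho^2$. Generate an uncensored trajectory and mark each transition with probability $1-\psi$. The censored episode aborts exactly when there is a mark.

The expected number of marks at steps with $u_1+\dots+u_h\le1$ is at most $6\rho^{-2}\mathbb EU$. The probability that the sum ever exceeds one is at most $\mathbb EU$. The abort probability is therefore at most $7\rho^{-2}\cdot28\kappa=196\varepsilon/\ell\le\varepsilon$.

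*Part 3.* For one proposal, let $X=\|x(y)\|^2/\rho^2\in[0,1]$, and let $Y$ indicate that $\perp$ is accepted. Take expectations conditionally on the past.

Known outcomes contribute at most $\sum_{\text{known}}w^2/\mathbb P_{\theta_0}\le2u$ to $\mathbb E\|x(y)\|^2$. By Part 1 and (5), the outcome $\perp$ contributes at most $\rho\cdot2u/\rho$. Hence $\mathbb EX\le\min\{1,4u/\rho^2\}\le2\alpha$. Also $\mathbb EY=\frac12\mathbb P^\psi_{\theta^*}(\perp)\ge\alpha/2$. So $\mathbb EX\le4\mathbb EY$, and Cauchy–Schwarz gives
$$\big(\mathbb Ee^{X/20-Y/2}\big)^2\le\exp\big((e^{0.1}-1)\mathbb EX-(1-e^{-1})\mathbb EY\big)\le1.$$
By the maximal inequality for nonnegative supermartingales, $\sum X\le10\sum Y+20\ell$ except with probability $e^{-\ell}$.

The sum $\sum Y$ counts aborted episodes. Part 2 gives $\mathbb Ee^{\sum Y}\le e^{2m\varepsilon}$, so $\sum Y\le2m\varepsilon+\ell$ except with probability $e^{-\ell}$. Together these give $\sum X\le N$. ∎

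## B Proof of Lower Bounds

Each kernel below is affine in a vector $v\in\mathbb R^{d-1}$ with $\|v\|\le\sqrt2$. For $V:\mathcal S\to[0,1]$, the conditional mean of $V$ has intercept in $[0,1]$ and slope of norm at most one. Taking $\theta=2(1,v)$ therefore satisfies Definition 3.1 with $B=4$. The states $y_+$, $y_-$ and the sink are absorbing.

We prove the two terms of Theorem 5.5 separately. The theorem follows by using the instance with the larger bound.

### B.1 The Term $dm$

Let $n=d-1$. Action $j\in\{1,\dots,n\}$ moves from $s_1$ to $y_\pm$ with probability $(1\pm v_j)/2$. Under $v=0$, some action $j$ is taken at $s_1$ at most $K/n$ times in expectation. Compare $v=0$ with $v=\gamma e_j$, where $\gamma=1/(2\sqrt m)$. By Pinsker's inequality, the distance $t$ between the two laws of the exploration data satisfies
$$t^2\le\frac{K\gamma^2}{2n}=\frac{K}{8nm}.$$

Let the agent always play $j$. Let $Q_0,Q_1$ be the laws of $(\psi,\text{transcript})$ under the two parameters when transitions are fresh. Definition 3.3 gives $\mathrm{TV}(Q_0,Q_1)\le t+2\delta$. Let $Q'$ draw $\psi$ under $v=0$ and the transcript under $v=\gamma e_j$. Then $\mathrm{TV}(Q',Q_1)\le t$.

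Under $v=0$, we have $\psi(s_1,j,y_+)\ge1/2$ with probability at least $1-\delta$. For such $\psi$, the probabilities that an episode's first answer is $y_+$ differ by at least $1/(8\sqrt m)$. The Hellinger affinity of $m$ such indicators is at most $e^{-1/128}$. Hence $\mathrm{TV}(Q_0,Q')\ge(1-\delta)/130$.

The triangle inequality gives $t\ge1/400$, and so $K\ge c\,dm$.

### B.2 The Term $d^2/(\varepsilon+\delta/m)$

Let $m'=\min\{m,\lfloor1/(1000\varepsilon)\rfloor\}$, with $m'=m$ if $\varepsilon=0$. Put
$$\eta=m'\varepsilon+2\delta\le0.003,\qquad p=80\eta/m',\qquad \Lambda=\log(1/\delta).$$
If $m'<m$, then $2\delta/m'\le4\varepsilon$. In all cases, $p\le400(\varepsilon+\delta/m)$. It therefore suffices to prove $pK\ge c\,d^2/\Lambda^2$.

**The lock.** Let $n=d-2$ and $v=(\mu,\sigma)$, where $\mu$ lies in the unit ball of $\mathbb R^n$ and $\sigma=\pm1$. The actions, called keys, form a finite set of unit vectors. The lock has length $L$.

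1. From $s_1$, the process reaches a gate with probability $p$ and the sink otherwise.
2. At the gate, action $a$ leads to the state $(a,0)$. Later actions have no effect.
3. From $(a,i)$ with $i<L$, a *toss* leads to $(a,i+1)$ with probability $(1+\langle a,\mu\rangle)/2$, and to the sink otherwise.
4. At $(a,L)$ the lock is *open*, and the process moves to $y_\pm$ with probability $(1\pm\sigma)/2$.

This takes $L+3$ transitions. Let $f(\mu)$ be the probability that the explorer ever opens the lock. It does not depend on $\sigma$.

Call $\mu$ *good* if some key opens the lock from the gate with probability at least $1/8$. For good $\mu$, let the agent always use that key. In $m'$ real episodes it never sees $y_+$ if $\sigma=-1$. If $\sigma=1$, it sees $y_+$ with probability at least $m'p/16=5\eta$.

The exploration data under $\sigma=\pm1$ can be coupled to agree unless the lock opens. The simulated transcripts thus differ by at most $f(\mu)$ in total variation. By (1), $f(\mu)\ge3\eta$. Consequently, for any prior under which $\mu$ is good with probability at least $1/2$,
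$$\mathbb Ef(\mu)>\delta. \tag{6}$$

**Case 1: $n\ge C_1\Lambda$, for a large constant $C_1$.** Take $L=n$, and let the keys form a $1/n$-net of the sphere. Give $\mu$ density proportional to $e^{-n\|\mu\|^2/4}$ on the unit ball. Rescaling the integral shows that
$$\Pr(\|\mu\|\le r)\le r^ne^{n(1-r^2)/4}\le e^{-n(1-r)/2}.$$
So $\|\mu\|\ge1-2/n$ with probability at least $1/2$. Such a $\mu$ is good, because some key opens the lock with probability at least $(1-3/(2n))^n\ge1/8$.

Number the explorer's tosses consecutively, and let $\bar\mu_t$ be the posterior mean after $t$ tosses. Then $\bar\mu_0=0$. The likelihood is a product of nonnegative affine functions of $\mu$, so it is log-concave. By Lemma C.3, the posterior covariance $\Gamma_t$ satisfies $\Gamma_t\preceq(2/n)I$. A toss with key $a$ and outcome $\xi=\pm1$ gives
$$\bar\mu_{t+1}-\bar\mu_t=\frac{\xi\,\Gamma_ta}{1+\xi\langle a,\bar\mu_t\rangle}.$$

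Let $\tau$ be the first $t$ with $\|\bar\mu_t\|>1/2$. Up to and including toss $\tau$, the martingale $\bar\mu_t$ has increments of norm at most $4/n$. Each of these tosses succeeds with probability at most $3/4$ given the observed past. Put $t_0=c_1n^2/\Lambda$, and suppose that $pK\le t_0/40$. Choosing $c_1$ small and then $C_1$ large gives three bounds.

- Lemma C.1, with moment order $2\Lambda$, gives $\Pr(\tau\le t_0)\le\delta^2$.
- Let $W$ count the tosses with index at most $\tau$. An episode contributes at least $i$ of them with conditional probability at most $p(3/4)^{i-1}$. Hence $\mathbb E(5/4)^W\le(1+4p)^K$, and $\Pr(W>t_0)\le e^{-t_0/10}\le\delta^2$.
- The lock opens by toss $\tau$ with probability at most $pK(3/4)^n\le\delta^2$.

If the lock opens after toss $\tau$, then $W=\tau$, so one of the first two events occurs. Thus $\mathbb Ef\le3\delta^2$, contradicting (6). We conclude that $pK\ge c\,d^2/\Lambda$.

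**Case 2: $n<C_1\Lambda$.** Take $L=\lceil\delta^{-4}\rceil$. Let the keys be $L+1$ equally spaced points on a great circle, and let $\mu$ be uniform on the keys. Every $\mu$ is good. Averaging a trigonometric polynomial of degree $L$ over these points gives its constant term. So, for every key $a$,
$$\mathbb E\Big(\frac{1+\langle a,\mu\rangle}{2}\Big)^L=\binom{2L}{L}4^{-L}\le L^{-1/2}.$$

Fix the explorer's randomness. For every $\mu$, an episode enters the lock and fails at toss $t$ with probability at most $p\max_{x\in[0,1]}x^{t-1}(1-x)\le p/t$. Summed over all outcomes that leave the lock closed, these bounds total at most
$$1-p+p\sum_{t\le L}\frac1t\le1+p\log L.$$
Sum over the histories preceding the first opening, and average the last factor over $\mu$. This gives
$$\mathbb Ef\le\sum_{k\le K}(1+p\log L)^{k-1}pL^{-1/2}\le pK\,L^{pK-1/2}.$$
If $pK\le1/4$, the right side is at most $\delta$, contradicting (6). Hence $pK>1/4\ge c\,d^2/\Lambda^2$. ∎

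### B.3 Proof of Proposition 5.6

We adapt the hypercube instance used by Zhou and Gu (2022) and Zhang et al. (2023). Let $n=d-1$, $\gamma=\frac14\sqrt{n/K}$ and $v\in\{\pm\gamma\}^n$. Action $a\in\{\pm n^{-1/2}\}^n$ moves from $s_1$ to $y_\pm$ with probability $(1\pm\langle a,v\rangle)/2$. The only reward is one, at step two in state $y_+$.

Add unreachable states $z_1,\dots,z_n$. State $z_i$ moves to $y_\pm$ with probability $(\gamma\pm v_i)/2$, and otherwise stays put. These states force every $\hat\theta\in\Theta$ to have the form $2(1,\hat v)$ with $|\hat v_i|\le\gamma$.

Flipping one coordinate of $v$ changes the first-step probabilities, which lie in $[1/4,3/4]$, by $\gamma/\sqrt n$. By Pinsker's inequality, the two laws of the data differ by at most $\sqrt{8K\gamma^2/(3n)}\le1/2$. Averaged over uniform $v$, the quantity $\operatorname{sgn}(v_i)\mathbb E_v\hat v_i$ is therefore at most $\gamma/2$.

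For the policy that plays $a=v/(\gamma\sqrt n)$, the true value exceeds the expected estimated value by
$$\frac1{2\sqrt n}\sum_i\big(\gamma-\operatorname{sgn}(v_i)\mathbb E_v\hat v_i\big).$$
Its average over $v$ is at least $\gamma\sqrt n/4=n/(16\sqrt K)$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Pinelis, 1994, Theorem 4.1).** Let $Y_t=\sum_{i\le t}X_i$ be a martingale in a Euclidean space, with predictable variance $\mathcal V=\sum_t\mathbb E_{t-1}\|X_t\|^2$. For $p\ge2$,
$$\big\|\max_t\|Y_t\|\big\|_{L_p}\le C\Big(\sqrt p\,\|\mathcal V^{1/2}\|_{L_p}+p\,\big\|\max_t\|X_t\|\big\|_{L_p}\Big).$$
If $\|X_t\|\le a$, then stopping and Markov's inequality give, for every $v>0$,
$$\Pr\big(\mathcal V\le v\ \text{ and }\ \max_t\|Y_t\|>C(\sqrt{pv}+pa)\big)\le e^{-p}.$$

**Lemma C.2 (matrix Bernstein inequality; Tropp, 2012, Theorem 1.4, integrated).** Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq aI$ and $\sum_i\mathbb EX_i\preceq2I$. For $p\ge\max\{2,\log(2d)\}$,
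$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{L_p}\le C(\sqrt{pa}+pa).$$

**Lemma C.3 (Brascamp and Lieb, 1976).** If a probability density on $\mathbb R^n$ is proportional to $e^{-k\|\mu\|^2/2}$ times a log-concave function, then its covariance is at most $I/k$.
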